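# Separating the Treatment Effect from Regression to the Mean in Phase II Trials with Exchangeable Paired Event Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials based on the growth modulation index (GMI) compare each patient's time to progression on a new treatment with that on the previous one. Enrollment may depend on the earlier time, and an inactive drug can then have exactly the GMI distribution of a drug that doubles the time to progression. We determine when the treatment effect can still be recovered without a control arm, a parametric model or knowledge of the enrollment rule.

We assume that the two times would be exchangeable, with a positive continuous density, in the absence of an effect. We also assume that the probability of being enrolled and seen to progress is a product of unknown functions of the two times. If these functions are positive, any increasing transformation of time by the treatment is identified under a dependence condition, which proportional hazards models with a nondegenerate shared frailty satisfy. For a constant acceleration factor, we find the identified set under an overlap condition. In scale frailty models with non-lattice log frailty and unimodal log errors obeying a one-sided tail bound, confounding is complete if and only if the errors are lognormal.

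When the factor is identified and regularity conditions hold, an estimator built from cycles of three patients is root-$n$ consistent and asymptotically normal. It attains the semiparametric efficiency bound of the model that leaves censored records unrestricted.

## 1 Introduction

Many targeted cancer therapies are first evaluated in single-arm trials. Von Hoff [1] suggested that each patient serve as his or her own control. Let $T_0$ be the time to progression on the previous treatment and $T_1$ the time on the new one. The growth modulation index (GMI) is $T_1/T_0$, and values above 1.3 are commonly read as evidence of activity.

Chen et al. [2] observed that this ratio is dependently censored, and estimated its survival function $S_{\rm G}$ by averaging kernel Kaplan–Meier curves. A recent benchmarking study recommends their method [3]. The endpoint itself has been criticized, in part because a short $T_0$ inflates it [4, 5].

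The purpose of estimating $S_{\rm G}$ is to learn whether the treatment delays progression. However, a patient is enrolled only after $T_0$ is known, and referral, eligibility and consent may all depend on it. The resulting regression to the mean cannot be removed by estimating $S_{\rm G}$ more accurately. In Section 3 we exhibit a population in which an inactive drug, given to the faster-progressing half, has the same $S_{\rm G}$ as a drug that doubles the time to progression in unselected patients.

Existing corrections use information that these trials lack. James [6] treated a bivariate normal population with selection at a cutoff. Khan and Olivier [7] extended the cutoff approach to other parametric families, and Linden [8] used it for sample size planning. Robbins and Zhang [9] left the heterogeneity between patients unspecified, but used a parametric law within patients and a known selection rule. Honoré [10] used exchangeability of two outcomes with a known truncation point. We know of no earlier result in which both the joint law and the selection rule are unspecified.

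In this paper, we treat that case. We give a formula for the effect, characterize the laws under which a constant effect cannot be recovered, and construct an efficient estimator. Under a tail condition and a non-lattice condition, the normal-error model is the only additive frailty model in which the confounding is complete.

Several ingredients are classical. Cross-product ratios are unchanged by selection of product form [11, 12]. The identity for cycles that we use is Kolmogorov's reversibility criterion [13], known for contingency tables as quasi-symmetry [14]. Theorem 1 resembles the quantile matching of Athey and Imbens [15], with a dependence measure in place of a probability measure. Identification through non-normality goes back to Reiersøl [16] in a different model. The projection in Theorem 4 is a continuous version of the decomposition of paired comparisons in [17].

Section 2 states the model and the results. Section 3 applies them to standard frailty models, and Section 4 discusses limitations. The theorems are proved in the Appendix.

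## 2 Methods

Let $X=\log T_0$ and $Y=\log T_1$, and let $\Delta$ indicate that progression on the new treatment is observed. Let $Z$ be the value that $Y$ would take if the change of treatment had no effect. We assume that, before selection, $(X,Z)$ has a positive, continuous and symmetric density $q$. The treatment acts by $Y=h(Z)$, where $h$ is an increasing bijection of $\mathbb R$ with locally absolutely continuous inverse.

Given $(X,Z)$, a patient is enrolled with probability $w_0(X)$. An enrolled patient has $\Delta=1$ with probability $w_1(Y)$. For example, if the censoring time $C_1$ is independent of $(T_0,T_1)$, then $w_1(y)=\Pr(\log C_1\ge y)$. Enrollment may carry a further factor depending on a frailty given which $(X,Z)$ is exchangeable, since this only changes $q$.

After constants and a Jacobian are absorbed into the weights, the subdensity of $(X,Y)$ on $\{\Delta=1\}$ among enrolled patients is

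$$
p(x,y)=w_0(x)\,w_1(y)\,q\{x,h^{-1}(y)\}. \tag{1}
$$

The data are $n$ independent records from the enrolled population, and $w_0,w_1,q,h$ are all unknown. We call an effect *compatible* with $p$ if $p$ has a representation (1) with that effect, nonnegative measurable weights and a positive continuous symmetric $q$. No normalization is imposed on competing representations.

We first consider a general $h$. For a rectangle $R=(x,x']\times(z,z']$, put

$$
\Gamma_q(R)=\log\frac{q(x,z)\,q(x',z')}{q(x,z')\,q(x',z)} .
$$

This set function is additive. When it is nonnegative it extends to a Borel measure. If the weights are positive almost everywhere, we define $\Gamma_p$ in the same way, taking the version that is continuous in the four coordinates.

**Condition 1.** $\Gamma_q$ is positive on every rectangle and finite on every quadrant $\{x\le s,\ z>t\}$.

**Theorem 1.** *Suppose that $w_0,w_1>0$ almost everywhere and Condition 1 holds. Then $h$ is the only compatible effect. For each $s$, the value $h(s)$ is the unique solution $t$ of*

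$$
\Gamma_p\{x\le s,\ y>t\}=\Gamma_p\{x>s,\ y\le t\}. \tag{2}
$$

From now on we consider a constant acceleration factor $e^\beta$, so that $h(z)=z+\beta$. We assume that $\beta$ lies in a given interval $B$ of positive length. Eligibility cutoffs and bounded follow-up make the weights vanish on some sets, and we allow this as follows. Put

$$
W_b(x)=w_0(x)w_1(x+b),\qquad \Omega_b=\{x:W_b(x)>0\}.
$$

**Condition 2.** Either $w_0,w_1>0$ almost everywhere, or $q$ is real analytic and $\Omega_b$ has positive Lebesgue measure for every $b\in B$.

The requirement on $\Omega_b$ says that $e^bT_0$ falls within follow-up for some enrolled patients. Define

$$
\mathcal D=\{d:\ \Gamma_q(R+(d,-d))=\Gamma_q(R)\text{ for every rectangle }R\}.
$$

**Theorem 2.** *The set $\mathcal D$ is $\{0\}$, a lattice $d_0\mathbb Z$, or $\mathbb R$. Condition 1 implies $\mathcal D=\{0\}$. We have $\mathcal D=\mathbb R$ if and only if*

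$$
q(x,z)=m(x)\,m(z)\,k(x+z) \tag{3}
$$

*for positive continuous $m$ and $k$. Under Condition 2, the compatible values in $B$ are exactly $B\cap(\beta+\mathcal D)$.*

Thus, under Condition 2, either every effect size is compatible with the data, or $\beta$ is isolated among the compatible values. We call the first case *complete confounding*.

The usual motivation for the GMI is that both times share a patient-specific scale. On the log scale this is the model

$$
X=\theta+U_0,\qquad Z=\theta+U_1,\qquad q(x,z)=\int f(x-\theta)f(z-\theta)\,dF(\theta), \tag{4}
$$

where $\theta\sim F$, the errors $U_0,U_1$ have density $f$, and all three are independent.

**Theorem 3.** *In model (4), suppose that $F$ is not concentrated on an arithmetic progression. Suppose that $f$ is positive, continuous and unimodal, and that $\log f(u)\ge -Cu^2$ for some $C$ and all large $|u|$ in at least one of the two tails. Then $\mathcal D=\mathbb R$ if and only if $f$ is a normal density.*

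The theorem requires no density or moments of $F$. The lattice case does occur. For $f(u)\propto e^{-u^2/2}\{1+\epsilon\sin(2\pi u/d)\}$ with small $\epsilon\ne0$, we have $q(x,z+d)=e^{d(x-z)}q(x+d,z)$, so $d\in\mathcal D$.

Next, we turn to inference. Read the indices of a triple cyclically, and let

$$
\Pi_b(x_1,x_2,x_3)=\prod_{j=1}^3p(x_j,x_{j+1}+b)=\prod_{j=1}^3W_b(x_j)\prod_{j=1}^3q(x_j,x_{j+1}+b-\beta). \tag{5}
$$

This describes three patients who form a cycle: each one's second time, divided by $e^b$, is the next one's first time. At $b=\beta$ the two orientations of a cycle are equally likely, whatever the weights.

Let $A(x_1,x_2,x_3)$ be bounded and alternating, meaning that it changes sign when two arguments are exchanged. Let $K_n$ be the uniform density on $[-a_n,a_n]$, where $a_n=n^{-3/5}$. For distinct $i,j,k$ define

$$
H_{ijk}=\Delta_i\Delta_j\Delta_k\,A(X_i,X_j,X_k)\,K_n(Y_i-b-X_j)K_n(Y_j-b-X_k)K_n(Y_k-b-X_i),
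$$

and set

$$
\hat\phi_i=\frac{3\sum_{j,k}H_{ijk}}{(n-1)(n-2)},\qquad 
U_n(b;A)=\frac1{3n}\sum_i\hat\phi_i,\qquad 
\hat V_n(b;A)=\frac1n\sum_i\hat\phi_i^2 .
$$

The simplest choice is $A_0=\sum_j{\rm sign}(x_{j+1}-x_j)$. On an exact cycle it equals $1$ if two of the three GMIs exceed $e^b$, and $-1$ if only one does. It therefore gives a sign test restricted to cycles.

To obtain an efficient estimator we let the data choose $A$. Let $\|A\|$ be $\sup|A|$ plus the largest total variation of $A$ along a line parallel to an axis. Fix alternating functions $A_1,A_2,\dots$ with $\|A_l\|\le1$ whose scalar multiples approximate uniformly every continuous alternating function of compact support. One may, for example, antisymmetrize and normalize the compactly supported piecewise multilinear functions with rational values on dyadic grids.

For compact $B$, the estimator is defined in four steps.

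1. Let $\tilde\beta$ minimize $\sum_{l\le\lceil\log n\rceil}2^{-l}|U_n(b;A_l)|$ over $\lceil n^{1/3}\rceil+1$ equally spaced points spanning $B$.
2. For $l\le\lceil\log n\rceil$, put $\hat J_l=n^{1/4}\{U_n(\tilde\beta+n^{-1/4};A_l)-U_n(\tilde\beta;A_l)\}$ and $\hat V_l=\hat V_n(\tilde\beta;A_l)$.
3. Repeat steps 1 and 2 on the first $n_1=\lfloor\sqrt n\rfloor$ records, with $n_1$ in place of $n$. Let $\hat l$ maximize the resulting values of $\hat J_l^2/(\hat V_l+1/\log n_1)$.
4. Using the full-sample quantities, put $\hat\beta=\tilde\beta-U_n(\tilde\beta;A_{\hat l})/\hat J_{\hat l}$, or $\hat\beta=\tilde\beta$ if the denominator is zero.

No step estimates $w_0$, $w_1$ or $q$.

**Condition 3.** The weights have bounded variation. The function $q$ is twice continuously differentiable, and $\iint|\nabla q|^2/q<\infty$. Moreover, $q$ and its first and second partial derivatives are bounded in absolute value by $C(1+x^2)^{-1}(1+z^2)^{-1}$.

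To state the efficiency bound, write $\bar p(x,z)=p(x,z+\beta)$ and, with $0/0=0$,

$$
c(x,z)=\frac{\bar p(x,z)\,\bar p(z,x)}{\bar p(x,z)+\bar p(z,x)},\qquad \eta=(\partial_z-\partial_x)\log q .
$$

Taking the infimum over measurable $\varphi$, define

$$
\mathcal I=\frac12\inf_\varphi\iint\{\eta(x,z)-\varphi(x)+\varphi(z)\}^2\,c(x,z)\,dx\,dz. \tag{6}
$$

**Theorem 4.** *Under Condition 3, $\mathcal I$ is the efficient information for $\beta$ in the model with unknown $w_0,w_1,q$ and an unrestricted law for the censored records. If Condition 2 also holds, then $\mathcal I>0$ if and only if $\mathcal D\ne\mathbb R$.*

**Theorem 5.** *Assume Condition 3.*

*(a) If $\Omega_\beta$ has positive measure, then $\sqrt n\,U_n(\beta;A_0)/\hat V_n(\beta;A_0)^{1/2}$ converges in distribution to $N(0,1)$.*

*(b) Suppose that Condition 2 holds, $B$ is compact and $\beta$ is the only compatible value in $B$. Then*

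$$
\sqrt n(\hat\beta-\beta)\to_d N(0,\mathcal I^{-1}),\qquad \hat V_{\hat l}/\hat J_{\hat l}^{\,2}\to_p\mathcal I^{-1},
$$

*and $\hat\beta$ is asymptotically linear with the efficient influence function.*

## 3 Examples

**An inactive drug that appears to double the time to progression.** Given a frailty $\omega$, let $T_0$ and $e^Z$ be independent exponential variables with rate $\omega$. Let $\omega$ be standard exponential. The joint survival function is $(1+t_0+t_1)^{-1}$, and the median of $T_0$ is 1.

Without selection, $S_{\rm G}(r)=(1+re^{-\beta})^{-1}$. If instead $\beta=0$ and only patients with $T_0\le1$ are enrolled, then

$$
S_{\rm G}(r)=2\int_0^1\{1+(1+r)t\}^{-2}dt=(1+r/2)^{-1}.
$$

This is exactly the curve for $e^\beta=2$ without selection. In both trials 61% of patients have a GMI above 1.3, and no analysis of the GMI distribution can tell the trials apart.

Cycles do tell them apart. Here $q(x,z)\propto e^{x+z}(1+e^x+e^z)^{-3}$. With $t_j=e^{x_j}$ and $\rho=e^{b-\beta}$,

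$$
\prod_j(1+t_j+\rho t_{j+1})-\prod_j(1+t_{j+1}+\rho t_j)=\rho(\rho-1)(t_2-t_1)(t_3-t_1)(t_3-t_2).
$$

By (5), $\int A_0\Pi_b$ has the sign of $\beta-b$ whenever $\Omega_b$ has positive measure. By Lemma 2 below, the test of $\beta=0$ from Theorem 5(a) has power tending to one for the active drug. It has its nominal asymptotic level for the inactive one.

**Standard frailty models.** Consider a proportional hazards model with any nondegenerate shared frailty $\omega>0$. Let the baseline hazard $\lambda$ on the log scale be positive and continuous, with cumulative hazard $\Lambda$. Then

$$
q(x,z)=\lambda(x)\lambda(z)\exp\psi\{\Lambda(x)+\Lambda(z)\},\qquad \psi(v)=\log E(\omega^2e^{-v\omega}).
$$

The function $\psi$ is decreasing and strictly convex. Hence $\Gamma_q$ is positive on rectangles, and

$$
\Gamma_q\{x\le s,\ z>t\}\le\int_0^{\Lambda(s)}\!\!\int_{\Lambda(t)}^\infty\psi''(u+v)\,dv\,du\le\Lambda(s)\,|\psi'\{\Lambda(t)\}|<\infty .
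$$

So Condition 1 holds.

The same calculation covers model (4) with nondegenerate $F$ and Weibull or gamma errors. There $f(u)\propto\exp(\gamma u/\sigma-e^{u/\sigma})$, and we take $\Lambda(x)=e^{x/\sigma}$, $\omega=e^{-\theta/\sigma}$ and $\psi(v)=\log E(\omega^{2\gamma}e^{-v\omega})$.

For loglogistic errors, rescale so that $f(u)=e^u/(1+e^u)^2$. Strict log-concavity of $f$ and the Cauchy–Binet formula make $\Gamma_q$ positive on rectangles. Since $f(u)\le e^{-|u|}$, we have $q(x,z)\le e^{x-z}$. Also $e^{z-x}q(x,z)\to1$ as $x\to-\infty$ and $z\to\infty$, by dominated convergence. The quadrant therefore has mass at most $s-t-\log q(s,t)$, and Condition 1 holds again.

For all three error families $q$ is real analytic. This follows from the Laplace transform representation in the first two cases, and from bounded analyticity of $f$ in a strip in the third. If $E\theta^4<\infty$, then $q$ also satisfies Condition 3. Indeed, $f,f',f''$ decay exponentially, $f$ has finite Fisher information, and $1+x^2\le2\{1+(x-\theta)^2\}(1+\theta^2)$.

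Theorem 5(b) therefore applies to these models under any enrollment rule of bounded variation and any censoring independent of $(T_0,T_1)$, provided that each $\Omega_b$, $b\in B$, has positive measure. This includes the simulation model of [2], with its bounded follow-up.

**The cost of not knowing the enrollment rule.** Suppose that model (4) and Condition 3 hold, and that there is in fact no selection or censoring. Let $f$ have finite variance $\sigma_f^2$ and finite Fisher information $I_f$. If the absence of selection is known, the term $\varphi$ drops out of (6), and the information is $\mathcal I_0=E\eta^2/4$.

We have $\eta=E\{(f'/f)(U_1)-(f'/f)(U_0)\mid X,Z\}$. Hence $E\eta^2\le2I_f$ and $E\{\eta\,(Z-X)\}=-2$. Taking $\varphi(x)=x/\sigma_f^2$ in (6) gives $\mathcal I\le(E\eta^2-2/\sigma_f^2)/4$, so

$$
\mathcal I/\mathcal I_0\le1-(\sigma_f^2I_f)^{-1}. \tag{7}
$$

The right side is $1-6/\pi^2\approx0.39$ for Weibull errors, $1-9/\pi^2\approx0.09$ for loglogistic errors and zero for lognormal errors.

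## 4 Discussion

When enrollment may depend on the previous time to progression, the GMI distribution does not determine the treatment effect. Under model (1) the joint law of the two times often does, because selection leaves the dependence measure $\Gamma$ unchanged while treatment moves it.

The protection is expensive. By (7), it costs a factor of at least 2.5 in sample size for Weibull errors and at least 11 for loglogistic errors. Our results are asymptotic, and we have not studied finite-sample performance. They are more likely to be useful for pooled trials and registries than for a single trial with a few dozen patients. They also give a quantitative reason to record how patients were selected.

Some restrictions remain. The effect is assumed to preserve ranks, and any natural shortening of successive treatment lines is counted as part of it. Censoring that depends jointly on both times falls outside (1) unless the probability of observing progression factorizes. If censoring is known to be independent, censored records may carry information beyond (6). For a general $h$ we have proved identification only. Finally, we do not know whether the tail condition in Theorem 3 can be removed.

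## Appendix: Proofs of Theorems 1–5

For an antisymmetric function $\zeta$, write ${\rm curl}\,\zeta=\sum_{j=1}^3\zeta(x_j,x_{j+1})$. We call a function of the form $\varphi(x)-\varphi(z)$ a *gradient*. Gradients have zero curl. Conversely, if the curl vanishes, fixing its third argument shows that $\zeta$ is a gradient. The letter $C$ denotes constants that may change between occurrences.

### A.1 Proof of Theorem 1

The weights cancel in cross-product ratios. Hence $\Gamma_p$ is the image of $\Gamma_q$ under $(x,z)\mapsto(x,h(z))$. At $t=h(s)$, the two sides of (2) are $\Gamma_q\{x\le s<z\}$ and $\Gamma_q\{z\le s<x\}$. These are equal by symmetry.

By Condition 1 and symmetry, both sides of (2) are finite. The left side is strictly decreasing in $t$ and the right side is strictly increasing, so the solution is unique.

In any other representation $(\tilde q,\tilde h)$, the set function $\Gamma_{\tilde q}$ is the pullback of the measure $\Gamma_p$ and is symmetric. Thus $\tilde h(s)$ also solves (2), and $\tilde h=h$. ∎

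### A.2 Proof of Theorem 2

The set $\mathcal D$ is a closed subgroup of $\mathbb R$, which gives the three cases. If it contains some $d\ne0$, then a quadrant $\{x\le s,z>t\}$ contains infinitely many disjoint rectangles of equal $\Gamma_q$-mass. This contradicts Condition 1.

Clearly (3) implies $\mathcal D=\mathbb R$. Conversely, if $\mathcal D=\mathbb R$, then $(\partial_x-\partial_z)\partial_x\partial_z\log q=0$ in the sense of distributions. Hence

$$
\log q=M_1(x)+M_2(z)+\kappa(x+z)
$$

for distributions $M_1,M_2,\kappa$ on $\mathbb R$. Integrate against a test function of $z$ with integral one. The last two terms become smooth in $x$, so $M_1$ is continuous. The same holds for $M_2$, and then for $\kappa$. Averaging the identity with its transpose gives (3).

For the last assertion, let

$$
r_d(x,z)=\log q(x,z+d)-\log q(x+d,z).
$$

This function is antisymmetric. Its rectangular increments all vanish if and only if $d\in\mathcal D$. Therefore $d\in\mathcal D$ if and only if $r_d$ is a gradient, or equivalently ${\rm curl}\,r_d=0$.

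By (5), $\Pi_b$ is symmetric almost everywhere if and only if ${\rm curl}\,r_{b-\beta}=0$ almost everywhere on $\Omega_b^3$. Under Condition 2, continuity or analyticity extends this identity to $\mathbb R^3$. Thus, for $b\in B$,

$$
\Pi_b\text{ is symmetric a.e.}\iff b-\beta\in\mathcal D. \tag{8}
$$

If $b$ is compatible, applying (5) to its representation shows that $\Pi_b$ is symmetric. Hence $b-\beta\in\mathcal D$.

Conversely, let $d=b-\beta\in\mathcal D$ and write $r_d(x,z)=\varphi(x)-\varphi(z)$ with $\varphi$ continuous. Then $\tilde q(x,z)=e^{-\varphi(x)}q(x,z+d)$ is positive, continuous and symmetric. With $\tilde w_0=w_0e^\varphi$,

$$
\tilde w_0(x)\,\tilde q(x,y-b)=w_0(x)\,q(x,y-\beta).
$$

So $b$ is compatible. ∎

The competing representation leaves the whole enrolled law of $(X,Y)$ unchanged, so complete follow-up would not remove the ambiguity. Suppose further that $w_0$ is bounded and vanishes outside $[-N,N]$. Multiply $\tilde q$ by a positive continuous function of $\min(|x|,|z|)$ that equals one on $[0,N]$ and then decreases fast enough. This makes $\tilde q$ integrable, while $\tilde w_0$ is bounded. The competitor is then a genuine population with a genuine enrollment probability.

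### A.3 Proof of Theorem 3

If $f$ is normal, expanding the squares in (4) gives (3). For the converse we use two classical results. The way they are combined is modeled on Hardy's uncertainty principle [18].

*Bernstein–Widder theorem* [19]. If $k$ is continuous on $\mathbb R$ and the kernel $k(x+z)$ is positive semidefinite, then $k(s)=\int e^{\lambda s}d\nu(\lambda)$ for all $s$, for some positive measure $\nu$.

*Phragmén–Lindelöf and Ahlfors–Heins theorem* [20]. Let $G$ be entire and not identically zero, with $|G|\le1$ on $\mathbb R$. Suppose that $\liminf_{r\to\infty}r^{-1}\max_{|\zeta|=r}\log|G(\zeta)|<\infty$. Then

$$
\tau=\sup_{{\rm Im}\,\zeta>0}\frac{\log|G(\zeta)|}{{\rm Im}\,\zeta}
$$

is finite, and $r^{-1}\log|G(re^{i\alpha})|\to\tau\sin\alpha$ for almost every $\alpha\in(0,\pi)$.

Assume (3).

*Step 1: analytic continuation.* Put $g_x(\theta)=f(x-\theta)/m(x)$. Then $\int g_xg_z\,dF=k(x+z)$, so $k$ has the Bernstein–Widder representation. In particular, $\kappa=\log k$ is smooth and convex.

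The map $e^{\lambda x}\mapsto g_x$ preserves inner products. It extends to a linear isometry from the closed complex span of these exponentials in $L^2(\nu)$ into $L^2(F)$. The $L^2(\nu)$-valued function $u\mapsto e^{\lambda u}$ is entire. It stays in that span, because its orthogonal component vanishes for real $u$. Hence $g_u$ extends to an entire $L^2(F)$-valued function with $\|g_u\|^2=k(2\,{\rm Re}\,u)$.

Fix a real $s$ and a Borel set $E$, and define

$$
G_0(u)=\frac1{k(2s)}\int_Eg_{s+u}\,g_{s-u}\,dF .
$$

This function is entire and even. For real $u$ the integrand is nonnegative, and its integral over all of $\mathbb R$ is $k(2s)$. So $0\le G_0\le1$ on the real axis. By the Cauchy–Schwarz inequality,

$$
\log|G_0(u)|\le\tfrac12\{\kappa(2s+2\,{\rm Re}\,u)+\kappa(2s-2\,{\rm Re}\,u)-2\kappa(2s)\}. \tag{9}
$$

In particular, $|G_0|\le1$ on the imaginary axis as well.

*Step 2: growth.* We claim that there are arbitrarily large $N$ with

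$$
\int_{-N}^N\kappa''\le CN. \tag{10}
$$

After a reflection and a shift, we may assume that $f$ has a mode at zero and that the tail bound holds on the left. Choose $\theta_0$ with $F[\theta_0,\theta_0+1]>0$.

Apply (3) to the rectangle $(-4N,0]\times(-2N,2N]$. Each line $x+z=v$ with $|v|\le N$ meets it in an $x$-interval of length at least $N$. Since $\kappa''\ge0$,

$$
N\int_{-N}^N\kappa''\le\log\frac{q(-4N,-2N)}{q(0,-2N)}+\log\frac{q(0,2N)}{q(-4N,2N)} .
$$

The first term is at most $CN^2$. Indeed, $q$ is bounded, and restricting the integral in (4) to $[\theta_0,\theta_0+1]$ gives $q(0,-2N)\ge e^{-CN^2}$.

For the second term, let $d\mu(\theta)=f(2N-\theta)\,dF(\theta)$. Then

$$
q(0,2N)\le f(0)\,\mu(\mathbb R),\qquad q(-4N,2N)\ge e^{-CN^2}\mu[\theta_0,4N].
$$

It remains to bound the mass of $\mu$ outside $[\theta_0,4N]$. For $2N\ge\theta_0+1$, unimodality gives

$$
\mu(-\infty,\theta_0)\le f(2N-\theta_0)\le\mu[\theta_0,\theta_0+1]\big/F[\theta_0,\theta_0+1].
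$$

Next, $F(2N,4N]\ge e^{-N}F(2N,\infty)$ for infinitely many $N=2^j$. Otherwise $F(4N,\infty)>(1-e^{-N})F(2N,\infty)>0$ for all large dyadic $N$, and the tail of $F$ would not tend to zero. For such $N$,

$$
\mu(4N,\infty)\le f(0)F(2N,\infty)\le e^{CN^2}\mu(2N,4N].
$$

Thus $\mu(\mathbb R)\le e^{CN^2}\mu[\theta_0,4N]$. The second term is also at most $CN^2$, which proves (10).

By (9) and (10), there is a sequence $N_j\to\infty$ such that

$$
\log|G_0(u)|\le CN_j^2\qquad\text{whenever }|{\rm Re}\,u|\le N_j. \tag{11}
$$

*Step 3: $G_0$ is constant.* Since $G_0$ is even, $G(\zeta)=G_0(\sqrt\zeta)$ is entire. It has real Taylor coefficients, and Step 1 gives $|G|\le1$ on $\mathbb R$. We may assume that $G$ is not identically zero. By (11), the growth hypothesis of the Ahlfors–Heins theorem holds along the radii $N_j^2$.

Now apply (11) at $\zeta=r_je^{i\alpha}$, where $r_j=N_j^2/\cos^2(\alpha/2)$. In the limit,

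$$
\tau\sin\alpha\le C\cos^2(\alpha/2)\qquad\text{for almost every }\alpha\in(0,\pi).
$$

Letting $\alpha\uparrow\pi$ gives $\tau\le0$. So $|G|\le1$ in the upper half-plane, and by conjugation in the lower one. By Liouville's theorem, $G$ is constant.

*Step 4: conclusion.* The set $E$ was arbitrary. Hence, for all real $s$ and $u$,

$$
g_{s+u}(\theta)\,g_{s-u}(\theta)=g_s(\theta)^2
$$

for $F$-almost every $\theta$. By continuity this holds for every $\theta$ in the support of $F$. For these $\theta$, the continuous function $x\mapsto\log g_x(\theta)$ is therefore affine.

Consider the set of $d$ for which $x\mapsto\log f(x+d)-\log f(x)$ is affine. It is a closed subgroup of $\mathbb R$, and it contains all differences of support points of $F$. By the assumption on $F$, it is $\mathbb R$. All third differences of the continuous function $\log f$ then vanish, so $\log f$ is a polynomial of degree at most two. Since $f$ is integrable, it is a normal density. ∎

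### A.4 Proof of Theorem 4

Let $P$ be the law of one record, and put $Z=Y-\beta$. Let $\mathcal H$ be the Hilbert space of antisymmetric functions with inner product

$$
\langle\zeta,\xi\rangle=\tfrac12\iint\zeta\,\xi\,c .
$$

Note that $c$ is integrable, and that $c>0$ exactly on $\Omega_\beta^2$. By truncation of $\varphi$ and dominated convergence, every gradient in $\mathcal H$ is a limit of gradients of bounded functions. Let $\mathcal H_0$ be the orthogonal complement of the gradients. Condition 3 gives $\eta\in\mathcal H$. If $\xi^*$ is the projection of $\eta$ on $\mathcal H_0$, then $\mathcal I=\|\xi^*\|^2$.

Define $M\xi=\Delta\,(\xi c/\bar p)(X,Z)$. On $\Omega_\beta^2$ we have $1/\bar p(x,z)+1/\bar p(z,x)=1/c(x,z)$. It follows that $M$ is an isometry from $\mathcal H$ into the mean-zero functions in $L^2(P)$. For square-integrable $\Delta v(X,Z)$, with $v^{\rm T}(x,z)=v(z,x)$,

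$$
E\{\Delta v(X,Z)\,M\xi\}=\langle v-v^{\rm T},\xi\rangle. \tag{12}
$$

We use the usual smooth submodels. They shift $\beta$, and multiply $q$, $w_0$ and $w_1$ by $1+ts$, $1+t\varphi_0$ and $1+t\varphi_1$. Here $s,\varphi_0,\varphi_1$ are smooth with compact support, and $s$ is symmetric. They also multiply the law of the censored records by $1+t\chi$, with $\chi$ bounded, and then renormalize.

These paths are differentiable in quadratic mean, because the weights are bounded and $\nabla\sqrt q\in L^2$. Before centering, the score for $\beta$ is $-\Delta\,\partial_z\log q(X,Z)$. The nuisance scores are

$$
\Delta\{s(X,Z)+\varphi_0(X)+\varphi_1(Y)\}+(1-\Delta)\chi .
$$

Let a mean-zero function be orthogonal to all nuisance scores. Orthogonality to the terms $\chi$ makes it vanish on censored records, so it has the form $\Delta v(X,Z)$. Orthogonality to the terms $s$ makes $v\bar p$ antisymmetric. Hence $v\bar p$ vanishes where $c=0$, and the function equals $M\xi$ with $\xi=v\bar p/c\in\mathcal H$. By (12), orthogonality to the remaining terms means that $\xi\in\mathcal H_0$. Conversely, (12) shows that every element of $M\mathcal H_0$ is orthogonal to all nuisance scores.

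The efficient score is therefore the projection of the score for $\beta$ on $M\mathcal H_0$. By (12) it equals $-M\xi^*$, and its variance is $\mathcal I$. When $\mathcal I>0$, the efficient influence function is $-M\xi^*/\mathcal I$, and $\mathcal I^{-1}$ is the variance bound for regular estimators [21, Sections 25.3–25.4].

Now assume Condition 2. If $\mathcal I=0$, a sequence of gradients converges to $\eta$ almost everywhere on $\Omega_\beta^2$. So ${\rm curl}\,\eta=0$ almost everywhere on $\Omega_\beta^3$, and hence everywhere. Thus $\mathcal I=0$ if and only if $\eta$ is a gradient.

Finally, the derivative of $d\mapsto\Gamma_q(R+(d,-d))$ is minus the rectangular increment of $\eta$ over the shifted rectangle. So $\eta$ is a gradient if and only if $\mathcal D=\mathbb R$. ∎

### A.5 Proof of Theorem 5

For bounded alternating $A$, define $\Psi(b;A)=\int A\,\Pi_b$ and

$$
\xi_A(x,z)=\frac3{c(x,z)}\int A(x,z,u)\,\Pi_\beta(x,z,u)\,du .
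$$

Condition 3 gives $\int\Pi_\beta(x,z,u)\,du\le C\bar p(x,z)$. By the symmetry of $\Pi_\beta$, the integral is also at most $C\bar p(z,x)$, and hence at most $Cc(x,z)$. Thus $|\xi_A|\le C\sup|A|$. Put

$$
\phi_A=M\xi_A=3\Delta\int A(X,Z,u)\,\bar p(Z,u)\,\bar p(u,X)\,du,
$$

and let $V_A=\|\xi_A\|^2=E\phi_A^2$ and $J_A=\langle\eta,\xi_A\rangle$. We write $\phi_l,V_l,J_l$ when $A=A_l$.

The first lemma shows that cycles of length three carry all the information.

**Lemma 1.** *Each $\xi_A$ lies in $\mathcal H_0$, and the scalar multiples of the $\xi_{A_l}$ are dense in $\mathcal H_0$. If $\mathcal I>0$, then $\sup_{l:V_l>0}J_l^2/V_l=\mathcal I$, and whenever $J_A\ne0$,*

$$
\|\xi_A/J_A-\xi^*/\mathcal I\|^2=V_A/J_A^2-1/\mathcal I. \tag{13}
$$

*Proof.* Since $A\Pi_\beta$ is invariant under cyclic permutations, every $\zeta\in\mathcal H$ satisfies

$$
\langle\zeta,\xi_A\rangle=\tfrac12\int A\,\Pi_\beta\,{\rm curl}\,\zeta . \tag{14}
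$$

Hence $\xi_A\in\mathcal H_0$.

Suppose that $\zeta\in\mathcal H_0$ is orthogonal to $\xi_A$ for every continuous alternating $A$ of compact support. The function $\Pi_\beta\,{\rm curl}\,\zeta$ is integrable and alternating, so it vanishes. By Fubini's theorem, $\zeta$ equals a gradient almost everywhere on $\Omega_\beta^2$. Therefore $\zeta=0$. Density now follows because $A\mapsto\xi_A$ is linear and continuous in the supremum norm. The remaining assertions follow from $J_A=\langle\xi^*,\xi_A\rangle$. ∎

Let $P_n$ be the empirical measure, and let $\|\cdot\|_2$ denote the root mean square.

**Lemma 2.** *Uniformly over $\|A\|\le1$ and $b$ in a bounded set, $\Psi(b;A)$ is Lipschitz in $b$. Moreover, with $d=b-\beta$,*

$$
|\Psi(b;A)-dJ_A|\le Cd^2, \tag{15}
$$

$$
\|U_n(b;A)-\Psi(b;A)-P_n\phi_A\|_2\le C(n^{-3/5}+n^{-1/2}|d|^{1/2}), \tag{16}
$$

$$
E|\hat V_n(b;A)-V_A|\le C(n^{-1/10}+|d|^{1/2}). \tag{17}
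$$

*Proof.* Let $e(x)=(1+x^2)^{-1}$. Condition 3 gives $p(x,y)\le Ce(x)e(y)$. It also bounds the total variation of $p(x,\cdot)$ by $Ce(x)$, and that of $p(\cdot,y)$ by $Ce(y)$. Consequently,

$$
\iint|p(x+t,y+t')-p(x,y)|\,dx\,dy\le C(|t|+|t'|). \tag{18}
$$

Changing the three factors of $\Pi_b$ one at a time proves the Lipschitz property. The mean of $U_n$ is obtained from $\Psi$ by convolving each factor with $K_n$ in its second argument. The same argument therefore gives $|EU_n-\Psi|\le Ca_n$.

An alternating function integrates to zero against a symmetric one, so

$$
\Psi(b;A)=\int A\prod_jW_b(x_j)\Big\{\prod_jq(x_j,x_{j+1}+d)-\prod_jq(x_j,x_{j+1})\Big\}.
$$

Expand the braces to first order in $d$. The linear term is at most $C|d|\prod_je(x_j)$ in absolute value, and the remainder is at most $Cd^2\prod_je(x_j)$. Also $\int|W_b-W_\beta|\le C|d|$. Hence

$$
\Psi(b;A)=d\int A\,\Pi_\beta\sum_j(\partial_z\log q)(x_j,x_{j+1})+O(d^2).
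$$

Averaging over the two orientations replaces the sum by $\tfrac12{\rm curl}\,\eta$. By (14), this proves (15).

The kernel $H_{123}$ is cyclically invariant. Let $H^{(1)}$ be its conditional mean given the first record. It vanishes when $\Delta=0$. At an uncensored record $(x,y)$, it is the average over $|t_1|,|t_2|,|t_3|\le a_n$ of

$$
\int A(x,y-b+t_1,u)\,p(y-b+t_1,u+b+t_2)\,p(u,x+b+t_3)\,du .
$$

This expression is bounded. It equals $\phi_A/3$ when $b=\beta$ and all $t_j=0$. Shift one argument at a time and integrate against $p(x,y)$, using (18) and the bound on the variation of $A$. This gives $E|3H^{(1)}-\phi_A|\le C(a_n+|d|)$. By boundedness,

$$
E(3H^{(1)}-\phi_A)^2\le C(a_n+|d|). \tag{19}
$$

The conditional mean of $H_{123}$ given the first two records is at most $C\Delta_1\Delta_2K_n(Y_1-b-X_2)$ in absolute value. Its second moment is thus at most $C/a_n$. The other pairs obey the same bound by cyclic invariance. Also $EH_{123}^2\le C/a_n^3$.

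In the Hoeffding decomposition of $U_n$, the linear term is $3(P_n-P)H^{(1)}$. The higher-order terms have total variance at most

$$
C(n^{-2}a_n^{-1}+n^{-3}a_n^{-3})\le Cn^{-6/5}.
$$

Together with the bias bound, (19) and $E\phi_A=0$, this proves (16).

Given record $i$, the quantity $\hat\phi_i$ is a U-statistic of order two whose mean is $3H^{(1)}$ at that record. Its expected conditional variance is at most $C(n^{-1}a_n^{-1}+n^{-2}a_n^{-3})\le Cn^{-1/5}$. By (19), its mean squared distance from the value of $\phi_A$ at record $i$ is at most $C(n^{-1/5}+|d|)$. Since $\phi_A$ is bounded, (17) follows. ∎

*Proof of part (a).* We have $\|A_0\|<\infty$ and $A_0={\rm curl}\,\zeta$ for $\zeta(x,z)={\rm sign}(z-x)$. By (14),

$$
\langle\zeta,\xi_{A_0}\rangle=\tfrac12\int\Pi_\beta>0,
$$

so $V_{A_0}>0$. The result follows from (15)–(17) at $d=0$ and the central limit theorem.

*Proof of part (b).* The interval $B$ has positive length and contains only one compatible value. Theorems 2 and 4 therefore give $\mathcal I>0$.

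Let $Q(b)=\sum_l2^{-l}|\Psi(b;A_l)|$. It vanishes exactly when $\Pi_b$ is symmetric. By (8), its only zero in $B$ is $\beta$. By Lemma 1, some $J_l$ is nonzero. Hence (15), continuity and compactness give

$$
C^{-1}|b-\beta|\le Q(b)\le C|b-\beta|,\qquad b\in B.
$$

By (16), the criterion in step 1 differs from $Q(b)$ by at most $Cn^{-1/2}$ in root mean square at each $b$. This includes the omitted tail of the series, which is $O(n^{-\log2})$. Summing second moments over the grid bounds the largest error by $O_p(n^{-1/3})$. Thus $\tilde\beta-\beta=O_p(n^{-1/3})$.

The grid spacing is also of order $n^{-1/3}$. With probability arbitrarily close to one, $\tilde\beta$ is therefore one of a bounded number of deterministic grid points. Apply Lemma 2 at these points and at their shifts by $n^{-1/4}$, and sum the bounds over $l$. Uniformly in $l\le\lceil\log n\rceil$,

$$
\begin{aligned}
U_n(\tilde\beta;A_l)&=(\tilde\beta-\beta)J_l+P_n\phi_l+O_p(n^{-3/5}\log n),\\
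\hat J_l&=J_l+O_p(n^{-1/4}\log n),\\
\hat V_l&=V_l+O_p(n^{-1/10}\log n),\\
P_n\phi_l&=O_p(n^{-1/2}\log n).
\end{aligned} \tag{20}
$$

Apply (20) with $n_1$ in place of $n$. The criterion in step 3 is then uniformly within $o_p(1)$ of $J_l^2/(V_l+1/\log n_1)$. By Lemma 1, the maximum of this quantity over $l\le\lceil\log n_1\rceil$ tends to $\mathcal I$. Since $J_l^2\le\mathcal IV_l$ for every $l$, we obtain

$$
V_{\hat l}/J_{\hat l}^{\,2}\to_p\mathcal I^{-1},\qquad |J_{\hat l}|^{-1}=O_p(\sqrt{\log n}). \tag{21}
$$

Equations (20) and (21) prove the consistency of the variance estimator. Substituting them in step 4 gives

$$
\hat\beta-\beta=-P_n\phi_{\hat l}/J_{\hat l}+o_p(n^{-1/2}),
$$

because every remainder is at most of order $n^{-7/12}$ times a power of $\log n$.

The function $\phi_{\hat l}/J_{\hat l}-M\xi^*/\mathcal I$ is determined by the first $n_1$ records. It has $P$-mean zero, and its $L^2(P)$ norm is $o_p(1)$ by (13) and (21). By the conditional Chebyshev inequality, its sum over the other $n-n_1$ records is $o_p(\sqrt n)$. Its sum over the first $n_1$ records is $O_p\{\sqrt{n_1}(\log n)^{3/2}\}$ by (20) and (21). Hence

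$$
\sqrt n(\hat\beta-\beta)=-\sqrt n\,P_nM\xi^*/\mathcal I+o_p(1).
$$

The central limit theorem completes the proof. ∎
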